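# STRUCTURE SELECTION FOR SPARSE POLYNOMIAL NARX SYSTEMS UNDER ARBITRARY FEEDBACK WITHOUT ENUMERATING THE CANDIDATE TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the exact recovery, from closed-loop data, of the nonzero terms of a sparse polynomial nonlinear autoregressive model with exogenous input (NARX). With $m$ lagged variables and interaction order $d$ there are on the order of $m^d$ candidate terms, and penalized least squares processes all of them. We prove that this is unnecessary. For fixed sparsity, degree, and bounds on the coefficients and signals, every such system can be recovered from $O(\log m)$ runs started at rest, in $O(m^2\log m)$ operations. A recorded dither is added to the input, the controller is arbitrary and unknown, and the noise law is unknown. For Volterra systems and two classes of systems with output lags, one trajectory and $O(m\log m)$ operations suffice. If each variable has degree at most $a$, the method needs $2a+1$ dither levels, whereas persistent excitation needs only $a+1$. This gap cannot be closed unless noisy sparse parities can be learned efficiently.

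**Key words.** Stochastic system, sparse identification, NARX model, feedback, set convergence, computational complexity.

**MSC codes.** 93E12, 93E35, 68Q32

## 1. Introduction

Polynomial NARX models are a standard description of nonlinear stochastic systems [2]. The main difficulty in using them is structure selection. Only a few monomials contribute, but the candidate list is very long: two hundred lagged variables already have more than $10^9$ products of five distinct factors. Forward regression [4] scores the whole list at each step. Randomized search [6] samples from it, with no guarantee of exact recovery at a smaller cost.

The statistical side of sparse identification under feedback is well developed. Zhao, Yin and Bai [18] proved set convergence for an adaptively weighted $L_1$ penalty. Guo, Wang, Zhao and Zhang [8] treated nonconvex $L_\gamma$ penalties, with applications to NARX structure selection and to control loops excited by a dither. Wang and Zhu [17] weakened the excitation condition, and [13] gives finite-sample bounds for nonlinear closed loops with a given feature vector. These results use the full regressor and need its information matrix to be nonsingular. Compressed sensing reduces the number of samples for open-loop Volterra systems [10], but still optimizes over every candidate.

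Learning theory has algorithms that avoid the enumeration in special sampling models. The closest is that of Andoni, Panigrahy, Valiant and Zhang [1], for independent samples with independent uniform or Gaussian coordinates. Others assume uniform binary inputs and coefficients in general position [11], a randomly perturbed Markov random field [3], or dynamics that update one variable at a time [7].

**Motivation of this work.** The paper [8] leaves the high-dimensional case open, and it computes its estimates by a heuristic global search. For polynomial NARX models the two difficulties meet, since the regressor is too long even to be formed. The fast algorithms above do not apply. Lagged outputs are dependent even in open loop, and a controller can make each input an arbitrary function of the past. We ask whether the structure can nevertheless be found at a cost whose exponent in $m$ depends on neither the degree nor the sparsity. The contributions are the following.

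- **Every sparse polynomial NARX system.** Theorem 4.1, the main result, gives exact recovery from $O(\log m)$ runs in $O(m^2\log m)$ operations, under any feedback that keeps the signals bounded. It assumes no stationarity, mixing, incoherence or genericity of the coefficients. Almost sure set convergence follows, also when the dimension grows.
- **One trajectory.** Theorems 5.1 and 5.2 need $O(\log m)$ consecutive regression samples and $O(m\log m)$ operations. They cover Volterra systems, nonlinear autoregressions with additive control, and NARX systems with constant input gain under an explicit non-cancellation condition.
- **Sharpness.** Under the usual conjecture on noisy sparse parities, $2a+1$ is the least number of dither levels that guarantees efficient selection, and the noise cannot be a general martingale difference sequence (Theorem 6.1). Unconditionally, the number of runs must be logarithmic in $m$ and exponential in the sparsity (Proposition 6.2).

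Building a monomial one variable at a time, by correlating the squared residual with orthogonal polynomials, is the idea of [1]. Correlation with polynomials of a white input goes back to Lee and Schetzen [12], and instrumental variables are classical [15]. Two ingredients are added here. First, if the variables are ordered in time and the polynomials are evaluated at their innovations, the correlations remain triangular under any feedback. Second, the unobserved innovations of the outputs can be reconstructed in stages, because a system started at rest activates its terms in the order of their longest lag.

Section 2 states the problem. Sections 3 and 4 treat recorded and reconstructed innovations, respectively. Section 5 gives the applications to one trajectory, Section 6 proves the lower bounds, and Section 7 concludes.

**Notation.** For a multi-index $\alpha$, write $x^\alpha=\prod_j x(j)^{\alpha(j)}$. The $j$th unit multi-index is $1_j$, and $\alpha^{\le j}$ is $\alpha$ with all entries after the $j$th set to zero. The lexicographic order $\prec$ has the first entry most significant, and it is preserved by addition. The *leading exponent* of a nonzero polynomial $g$ is its largest exponent, and $\|g\|_1$ is the sum of the moduli of its coefficients. A sample mean $n^{-1}\sum_{i=1}^nZ_i$ is written $\langle Z\rangle$. The letter $C$ denotes absolute constants. An operation is an arithmetic operation or comparison of real numbers. A statement holds *on $\Omega$ up to probability $\delta$* if the probability that $\Omega$ occurs and the statement fails is at most $\delta\in(0,1)$.

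## 2. Problem formulation

Consider the closed-loop system

$$y_{k+1}=f(x_k)+w_{k+1},\qquad u_k=u_k^0+\nu_k,\tag{2.1}$$

$$x_k=[u_k,y_k,\dots,u_{k-L+1},y_{k-L+1}]^T\in\mathbb R^m,\qquad f(x)=\sum_{\alpha\in S}\theta_\alpha x^\alpha,$$

where $m=2L$. Here $u_k^0$ is produced by a controller, $\nu_k$ is a recorded dither with a known law, and $w_k$ is unobserved noise. A constant term of $f$ is absorbed into the mean of $w_k$, so $0\notin S$.

**Problem.** Determine $S$ exactly, and estimate the $\theta_\alpha$, from the inputs, outputs and dither, in a number of operations whose exponent in $m$ is an absolute constant.

**Assumptions.** Let $a,d,s$ be positive integers, $B\ge1$, and $\mu,\kappa\in(0,1]$.

**(A1)** The set $S$ has $s$ elements. Each has at most $d$ nonzero entries, and these are at most $a$. Moreover, $|\theta_\alpha|\ge\mu$ for $\alpha\in S$, and $\|f\|_1\le B$.

**(A2)** The random variables are generated in the order $\dots,w_k,u_k^0,\nu_k,w_{k+1},\dots$. Each $w_k$ and each $\nu_k$ is independent of everything generated before it. The $w_k$ have a common law, as do the $\nu_k$, and both laws are supported in $[-B,B]$.

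**(A3)** For both $e=\nu_k$ and $e=w_k$, the moment matrix $M_{2a}=[Ee^{i+j}]_{i,j=0}^{2a}$ satisfies $M_{2a}\ge\kappa I$.

Let $\Omega_B$ be the event that all inputs and outputs in the data have modulus at most $B$, and put

$$\Lambda=(2B/\kappa)^{ad}.$$

*Remark 2.1.* Assumption (A3) holds for some $\kappa>0$ exactly when both laws have at least $2a+1$ points in their support. The controller is unrestricted: it may be nonlinear, time-varying, randomized or adaptive. The conclusions are stated on $\Omega_B$, so they apply whenever the recorded signals stay bounded. Unbounded noise is treated in Corollary 4.3.

## 3. Innovation peeling algorithm and its properties

This section treats a regression

$$Y_i=f(X_i)+W_i,\qquad X_i\in\mathbb R^m,\quad i=1,\dots,n,\tag{3.1}$$

in which every variable has a recorded innovation.

### 3.1. Innovation peeling algorithm

**Assumption (B1).** There are a filtration $\{\mathcal G_t\}$, adapted sequences $\{z_t\}$ and $\{e_t\}$, and deterministic integers $t_1<\dots<t_n$ with the following properties.

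1. $X_i(j)=z_{t_i-j}+e_{t_i-j}$ for all $i,j$.
2. The innovation $e_t$ is independent of $\mathcal G_{t-1}\vee\sigma(z_t)$, and $|e_t|\le B$. Its law satisfies $M_{2a}\ge\kappa I$.
3. $W_i$ is $\mathcal G_{t_i}$-measurable and $|W_i|\le B$. Its first two conditional moments given $\mathcal G_{t_i-1}$ are constants $m_1,m_2$.

Thus $X_i(1)$ is the most recent variable. Different samples may overlap, and the drift $z_t$ is arbitrary and unknown.

For an innovation $e$ and $0\le l\le 2a$, define

$$h_l(v)=[1,v,\dots,v^l]\,M_l^{-1}[0,\dots,0,1]^T,\qquad M_l=[Ee^{i+j}]_{i,j=0}^l.\tag{3.2}$$

Then $E[e^ih_l(e)]$ equals $0$ for $i<l$ and $1$ for $i=l$. Hence, for every polynomial $P$ of degree at most $l$ and every real $z$,

$$E[P(z+e)h_l(e)]=\text{the coefficient of }v^l\text{ in }P(v).\tag{3.3}$$

The right side does not involve $z$. We call the numbers $h_l(e_{t_i-j})$, $l\ge1$, the *instruments*, where $h_l$ is formed from the law of its argument. Put

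$$H_\alpha(i)=\prod_{j:\,\alpha(j)>0}h_{\alpha(j)}(e_{t_i-j}).$$

**Algorithm 3.1** (Innovation peeling).

**Step 0 (Initialization).** Choose $\tau>0$. Set $\hat f=0$ and $R_i=Y_i$.

**Step 1 (Scan).** Set $\alpha=0$. For $j=1,\dots,m$ in turn, find the largest $l\in\{1,\dots,a\}$ such that

$$\langle R^2H_{2(\alpha+l1_j)}\rangle>\tau.$$

If there is one, replace $\alpha$ by $\alpha+l1_j$.

**Step 2 (Peeling).** If $\alpha=0$, stop and return $\hat f$. Otherwise compute $\hat c=\langle RH_\alpha\rangle$, add $\hat cx^\alpha$ to $\hat f$, subtract $\hat cX_i^\alpha$ from each $R_i$, and go to Step 1.

If the running products $R_i^2H_{2\alpha}(i)$ are stored, one scan costs $O(amn)$ operations.

*Remark 3.1.* The order of the scan is essential. Suppose $f=u_ku_{k-5}$. The controller can shape the effect of $\nu_{k-5}$ on $f^2$ through its choice of $u_k^0$. After multiplication by $h_2(\nu_k)$, however, (3.3) reduces $f^2$ in conditional mean to $u_{k-5}^2$, and $u_k^0$ has disappeared.

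### 3.2. Theoretical properties

Let $\Omega$ be the event that $|z_{t_i-j}|\le3B$ for all $i,j$. In the proofs we truncate $z_t$ to $[-3B,3B]$ and redefine $X_i$ and $Y_i$ accordingly. This preserves (B1) and changes nothing on $\Omega$. Lemmas 3.2 and 3.3 and Proposition 3.4 refer to the truncated data, for which $|X_i(j)|\le4B$.

A monomial of degree at most $ad$ is then bounded by $\Lambda^2$. The coefficient vector of $h_l$ has norm at most $1/\kappa$, so $h_l$ and $h_l'$ are bounded by $(2B/\kappa)^{Ca}$ on $[-2B,2B]$. A product of at most $2d$ instruments is therefore bounded by $\Lambda^C$. We fix

$$K=\Lambda^{C_0},$$

where the absolute constant $C_0$ is large enough for the finitely many bounds of this kind used below. In particular, $H_\alpha^2\le K$ and $|X^\beta H_\alpha|\le K$ for all multi-indices that occur.

We use the Azuma–Hoeffding inequality [9]: martingale differences with $|D_i|\le b$ satisfy $P(|\langle D\rangle|>\eta)\le2e^{-n\eta^2/(2b^2)}$.

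**LEMMA 3.2.** *Assume (B1). Let $g=\sum_\beta c_\beta x^\beta$ be a fixed polynomial of degree at most $ad$ with $\|g\|_1\le\Lambda$, and let $R_i=g(X_i)+W_i$. Let $\alpha\ne0$ have at most $2d$ nonzero entries, all at most $a$, the last in position $j$. Suppose that $\beta^{\le j}\preceq\alpha$ for every exponent $\beta$ of $g$, and put*

$$g_\alpha(x)=\sum_{\beta:\ \beta^{\le j}=\alpha}c_\beta x^{\beta-\alpha}.$$

*Then, for $q\in\{1,2\}$ and $\eta>0$,*

$$P\big(|\langle R^qH_{q\alpha}\rangle-\langle g_\alpha(X)^q\rangle|>\eta\big)\le Ke^{-n\eta^2/K}.$$

*Proof.* Let $G_0=g+m_1$ if $q=1$, and $G_0=g^2+2m_1g+m_2$ if $q=2$. Then $E[R_i^q\mid\mathcal G_{t_i-1}]=G_0(X_i)$. Since the order is preserved by addition, every exponent $\beta$ of $G_0$ satisfies $\beta^{\le j}\preceq q\alpha$. The terms for which equality holds sum to $x^{q\alpha}g_\alpha^q$.

Let $j_1<\dots<j_p=j$ be the positions of the nonzero entries of $\alpha$, and let $l_r=q\alpha(j_r)$. Define $G_r$ as the coefficient of $x(j_r)^{l_r}$ in $G_{r-1}$. By induction, $G_{r-1}$ contains no variable of index below $j_r$, and its degree in $x(j_r)$ is at most $l_r$. Otherwise $G_0$ would have an exponent with $\beta^{\le j}\succ q\alpha$. Also, $G_p=g_\alpha^q$.

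Put $\Pi_r(i)=\prod_{r'>r}h_{l_{r'}}(e_{t_i-j_{r'}})$ and

$$D_i^0=\big(R_i^q-G_0(X_i)\big)\Pi_0(i),$$

$$D_i^r=\big(G_{r-1}(X_i)\,h_{l_r}(e_{t_i-j_r})-G_r(X_i)\big)\Pi_r(i),\qquad 1\le r\le p.$$

The sum $\sum_{r=0}^pD_i^r$ telescopes to $R_i^qH_{q\alpha}(i)-g_\alpha(X_i)^q$.

Fix $r\ge1$ and write $t=t_i-j_r$. The factor $\Pi_r(i)$ and the variables $X_i(j')$ with $j'>j_r$ are $\mathcal G_{t-1}$-measurable. Applying (3.3) conditionally on $\mathcal G_{t-1}\vee\sigma(z_t)$ gives $E[D_i^r\mid\mathcal G_{t-1}]=0$. Moreover, $D_i^r$ is $\mathcal G_t$-measurable. The same two facts hold for $r=0$ with $t=t_i$.

Because the $t_i$ increase strictly, each $\{D_i^r\}_i$ is a martingale difference sequence. There are at most $2d+1$ of these sequences, and they are bounded by $\Lambda^C$. Apply the Azuma–Hoeffding inequality to each at level $\eta/(2d+1)$. ∎

The next lemma shows that one scan finds the leading term, even with errors that depend on the data.

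**LEMMA 3.3.** *Assume (B1). Let $g$ be a fixed polynomial of degree at most $ad$ with $\|g\|_1\le\Lambda$, and let $R_i=g(X_i)+W_i$. If $g=0$, put $\alpha=0$. Otherwise suppose that its leading exponent $\alpha$ is nonzero and has at most $d$ nonzero entries, all at most $a$, and that its leading coefficient $c$ satisfies $|c|\ge\mu$. Let $0<\eta\le\tau\le\mu^2/(8K)$.*

*Outside an event of probability at most $3amKe^{-n\eta^2/K}$, the following holds for all $\varepsilon,E\ge0$ with*

$$\eta+K(\varepsilon+E)\le\tau/2.\tag{3.4}$$

*If each $R_i$ is changed by at most $\varepsilon+\Lambda^2E$ and each instrument by at most $\varepsilon$, then Step 1 returns $\alpha$. If $\alpha\ne0$, Step 2 gives $|\hat c-c|\le\eta+K(\varepsilon+E)$. The same is true if the scan omits positions at which $\alpha$ is zero.*

*Proof.* Lemma 3.2 gives the following three families of estimates, at most $3am$ estimates in all.

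(i) For $\gamma=\alpha^{\le j-1}+l1_j$ with $\max\{\alpha(j),1\}\le l\le a$,

$$|\langle R^2H_{2\gamma}\rangle-\langle g_\gamma^2\rangle|\le\eta.$$

(ii) For $\gamma=\alpha^{\le j}$ different from $0$ and $\alpha$,

$$|\langle g_\gamma H_{\alpha-\gamma}\rangle-c|\le\eta.$$

Here the lemma is applied with $W=0$ to $g_\gamma$, whose leading term is $cx^{\alpha-\gamma}$.

(iii) If $\alpha\ne0$, then $|\langle RH_\alpha\rangle-c|\le\eta$, since $g_\alpha=c$.

Assume that all of them hold. In (i), if $l>\alpha(j)$, then $g_\gamma=0$. If $l=\alpha(j)$, then

$$\langle g_\gamma^2\rangle\ge(\mu-\eta)^2/K\ge2\tau.$$

This follows from (ii) and the Cauchy–Schwarz inequality when $\gamma\ne\alpha$, and from $g_\alpha=c$ when $\gamma=\alpha$.

Now introduce the errors. Changing one factor at a time shows that each statistic in (i) and (iii) moves by at most $K(\varepsilon+E)$. By (3.4), the computed statistic in (i) is at most $\tau/2$ for $l>\alpha(j)$, and at least $3\tau/2$ for $l=\alpha(j)\ge1$. By induction on $j$, the scan holds $\alpha^{\le j}$ after position $j$. Omitting a position with $\alpha(j)=0$ does not affect this induction. The bound on $\hat c$ follows from (iii). ∎

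Call the data *$\varepsilon$-accurate* if the $X_i$ are exact and each $Y_i$ and each instrument is supplied with an error of at most $\varepsilon$.

**PROPOSITION 3.4.** *Assume (A1), with $s=0$ allowed, and (B1). Let $0<\eta\le\tau\le\mu^2/(8K)$. Outside an event of probability at most $3am(s+1)Ke^{-n\eta^2/K}$, the following holds for every $\varepsilon\ge0$ with*

$$(2K)^{s+1}(\varepsilon+\eta)\le\tau\tag{3.5}$$

*and all $\varepsilon$-accurate data. Algorithm 3.1 stops after $s+1$ scans, the support of $\hat f$ is $S$, and*

$$\|\hat f-f\|_1\le(2K)^s(\varepsilon+\eta).$$

*Proof.* List $S$ in decreasing order. For $0\le r\le s$, let $g^{(r)}$ be $f$ with its first $r$ terms removed. These polynomials are deterministic. Exclude the exceptional event of Lemma 3.3 for each of them.

Suppose that the first $r$ rounds have found the first $r$ exponents, with total coefficient error $E_r$, and that

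$$F_r:=E_r+\varepsilon+\eta\le(2K)^r(\varepsilon+\eta).$$

This is true for $r=0$. The current residual differs from $g^{(r)}(X_i)+W_i$ by at most $\varepsilon+\Lambda^2E_r$. By (3.5),

$$\eta+K(\varepsilon+E_r)\le KF_r\le\tau/2,$$

so Lemma 3.3 applies. If $r<s$, the next exponent is found and $F_{r+1}\le(1+K)F_r\le2KF_r$. If $r=s$, the scan returns $0$. Finally, $E_s\le\tau<\mu$, so no estimated coefficient vanishes. ∎

**THEOREM 3.5.** *There is an absolute constant $C$ with the following property. Assume (A1) and (B1), and let*

$$\tau\le\mu^2\Lambda^{-C},\qquad n\ge\Lambda^{Cs}\tau^{-2}\log(2m/\delta).\tag{3.6}$$

*Then, on $\Omega$ up to probability $\delta$, Algorithm 3.1 uses $O(sa^2mn)$ operations and returns $\hat f$ with*

$$\operatorname{supp}\hat f=S,\qquad\|\hat f-f\|_1\le\Lambda^{Cs}\sqrt{\log(2m/\delta)/n}.\tag{3.7}$$

*Proof.* Apply Proposition 3.4 with $\varepsilon=0$ and

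$$\eta^2=\frac Kn\log\frac{3am(s+1)K}{\delta}.$$

For large $C$, condition (3.6) implies (3.5), and the error bound of the proposition implies (3.7). Evaluating the instruments costs $O(a^2mn)$ operations, and each of the $s+1$ rounds costs $O(amn)$. ∎

### 3.3. Comparison of Algorithm 3.1 with related methods

**Penalized least squares.** The conditions in [8, 17, 18] require a nonsingular information matrix. For the full polynomial dictionary this takes at least $\binom md$ samples. Algorithm 3.1 takes $O(\log m)$ samples and evaluates only the $s$ monomials that it selects. In exchange, it assumes recorded innovations and constant conditional noise moments.

**Learning under product distributions.** In [1] the orthogonal polynomials are evaluated at the variables, and independence makes their products an orthogonal basis. Under (B1) the joint law of the variables is unknown and may change from sample to sample. Lemma 3.2 replaces orthogonality by a triangular relation that does not depend on this law. The cost in [1] is polynomial in $s$, whereas ours is exponential. Proposition 6.2 shows that feedback makes this unavoidable.

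## 4. Staged peeling algorithm and its properties

In (2.1) the innovation of $y_k$ is $w_k$. Computing it requires $f$, while finding $f$ by Algorithm 3.1 requires the innovations. We break this circle by using several runs started at rest, a common data model in finite-sample identification [5].

### 4.1. Staged peeling algorithm

The data consist of $n$ runs. In each run, $u_k=y_k=0$ for $k\le0$, and $y_1,u_1,\dots,y_L,u_L,y_{L+1}$ are recorded together with the dither. Assumption (A2) applies to the runs placed one after another, so the controller may use earlier runs. Sample means are now taken over runs.

At time $k$ only the first $2k$ entries of $x_k$ can be nonzero. Let $f_k$ be the sum of the terms of $f$ that involve only these entries. Then $f_0=0$, $f_L=f$, and

$$y_1=w_1,\qquad y_{k+1}=f_k(x_k)+w_{k+1}.\tag{4.1}$$

The innovations needed to find $f_k$ are therefore determined by the data and $f_0,\dots,f_{k-1}$.

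**Algorithm 4.1** (Staged peeling).

**Step 0 (Initialization).** Choose $\tau>0$. Set $\hat f_0=0$, and set $\hat w_1=y_1$ in each run. Define $\hat h_l$ by (3.2), using the sample moments $\langle y_1^r\rangle$, $r\le4a$.

For $k=1,\dots,L$, perform Steps 1 and 2, and then return $\hat f=\hat f_L$.

**Step 1 (New terms).** Apply Algorithm 3.1 to the response $y_{k+1}-\hat f_{k-1}(x_k)$ and the variables $u_k,y_k,\dots,u_1,y_1$. Use the instruments $h_l(\nu_j)$ for $u_j$ and $\hat h_l(\hat w_j)$ for $y_j$. Add the result to $\hat f_{k-1}$ to obtain $\hat f_k$.

**Step 2 (New innovation).** In each run, set $\hat w_{k+1}=y_{k+1}-\hat f_k(x_k)$.

Besides the data, the algorithm uses only $a$, $\tau$ and the dither law.

### 4.2. Theoretical properties

**THEOREM 4.1.** *Assume (A1)–(A3), and let $\tau$ and the number $n$ of runs satisfy (3.6) with a sufficiently large absolute constant $C$. Then, for every controller, on $\Omega_B$ up to probability $\delta$, Algorithm 4.1 uses $O(sa^2m^2n)$ operations and its output satisfies (3.7).*

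*Proof.* Let $s_k$ be the number of terms of $f_k-f_{k-1}$, so that $\sum_ks_k=s$. Put

$$\eta^2=\frac Kn\log\frac{4am^2(s+1)K}{\delta}.$$

For large $C$, condition (3.6) gives

$$(2K)^{4s+2}\eta\le\tau\le\mu^2/(8K).\tag{4.2}$$

**Step 1: the exceptional events.** Number the signals of all runs in the order in which they are generated. Let $\mathcal G_t$ contain everything generated up to the $t$th signal. For an input take $(z,e)=(u_j^0,\nu_j)$, and for an output take $(z,e)=(f(x_{j-1}),w_j)$.

For a fixed $k$, let $t_i$ be the position of $y_{k+1}$ in run $i$. By (4.1), the ideal regression

$$y_{k+1}-f_{k-1}(x_k)=(f_k-f_{k-1})(x_k)+w_{k+1}\tag{4.3}$$

satisfies (B1), and $\Omega_B\subset\Omega$. Exclude the exceptional event of Proposition 3.4 for each $k$. These events concern only the ideal regressions, so reusing the runs in different stages causes no difficulty.

Exclude also the event that $|\langle y_1^r\rangle-Ew_1^r|>\eta$ for some $r\le4a$. Since $y_1=w_1$, its probability is at most $Ke^{-n\eta^2/K}$. The total excluded probability is at most $\delta$. The rest of the argument is deterministic.

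**Step 2: accuracy of the supplied data.** The sample moment matrices satisfy $\|\hat M_l-M_l\|\le(2a+1)\eta\le\kappa/2$. Hence

$$\|\hat M_l^{-1}-M_l^{-1}\|\le2(2a+1)\eta/\kappa^2.\tag{4.4}$$

Write $E_j=\|\hat f_j-f_j\|_1$ and $U_j=E_j+\eta$. Suppose that the stages before $k$ have found the correct supports and that

$$U_{k-1}\le(2K)^{3(s_1+\dots+s_{k-1})}\eta.\tag{4.5}$$

This is true for $k=1$. No coefficient has been revised, so $E_0\le\dots\le E_{k-1}$. For $j\le k$ it follows that

$$|\hat w_j-w_j|\le\Lambda^2E_{k-1}\le1.$$

The supplied response also differs from that in (4.3) by at most $\Lambda^2E_{k-1}$. By (4.4) and the bound on $h_l'$ on $[-2B,2B]$,

$$|\hat h_l(\hat w_j)-h_l(w_j)|\le KU_{k-1}.$$

The data of stage $k$ are thus $\varepsilon$-accurate for (4.3), with $\varepsilon=KU_{k-1}$.

**Step 3: propagation of the error.** By (4.2) and (4.5),

$$(2K)^{s_k+1}(\varepsilon+\eta)\le(2K)^{s_k+2}U_{k-1}\le\tau.$$

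Proposition 3.4 shows that stage $k$ finds exactly the $s_k$ new terms. If $s_k=0$, it returns the zero polynomial, and $U_k=U_{k-1}$. If $s_k\ge1$, then

$$U_k\le U_{k-1}+(2K)^{s_k+1}U_{k-1}\le(2K)^{3s_k}U_{k-1}.$$

This proves (4.5) with $k+1$ in place of $k$. The error grows in at most $s$ stages, however large $L$ is. At $k=L$ we obtain the support $S$ and $E_L\le(2K)^{3s}\eta$, which gives (3.7).

There are $L+s$ scans, each costing $O(amn)$ operations. The instruments and residuals cost $O(sa^2m^2n)$ in total. ∎

**COROLLARY 4.2** (Almost sure set convergence). *Fix $f$ and the laws of the dither and noise. For each $n$, apply Algorithm 4.1 under (A1)–(A3) with $m=m_n$ and $\tau=n^{-1/4}$, where $\log m_n=o(\sqrt n)$. Almost surely on the event that the signals are uniformly bounded, the selected support equals $S$ for all large $n$, and $\|\hat f-f\|_1\to0$. The same holds for Algorithm 3.1 under (A1) and (B1) with constants independent of $n$.*

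*Proof.* Fix a large integer $B$ and take $\delta=n^{-2}$. Then (3.6) holds for all large $n$. Apply Theorem 4.1 or 3.5 and the Borel–Cantelli lemma, and take the union over $B$. ∎

Thus neither $s$, $d$ nor $\mu$ needs to be known. Least squares on the selected terms eventually coincides with least squares on the true terms, and so inherits its limit distribution whenever one exists and the signals are almost surely bounded.

**COROLLARY 4.3** (Unbounded noise). *Suppose that the noise has a finite moment of order $4a$ instead of being bounded. For all sufficiently large $B$, Theorem 4.1 holds with $\kappa/2$ in place of $\kappa$ and with failure probability*

$$\delta+n(L+1)P(|w_1|>B).$$

*Proof.* Replace each noise value outside $[-B,B]$ by an independent draw from the noise law conditioned on $[-B,B]$, and keep the same controller. The new experiment satisfies (A2). It satisfies (A3) with $\kappa/2$ for large $B$, because its moments converge to the original ones. The two experiments differ with probability at most $n(L+1)P(|w_1|>B)$, and the algorithm does not use the noise law. ∎

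For Gaussian or Laplace noise one can take $B$ of order $\log(m/\delta)$. As long as the signals stay within this range, the number of runs is polylogarithmic in $m$ and the cost is $m^{2+o(1)}$.

## 5. Application to identification from one trajectory

In this section the loop is never restarted. We use $n$ consecutive times $k$, and assume that (A2) has been in force throughout the windows of lagged variables belonging to these times.

### 5.1. Volterra systems and systems with additive control

Consider

$$y_{k+1}=f(u_k,\dots,u_{k-m+1})+w_{k+1},\tag{5.1}$$

$$y_{k+1}=f(y_k,\dots,y_{k-m+1})+u_k+w_{k+1}.\tag{5.2}$$

**THEOREM 5.1.** *Assume (A1), (A2) and (3.6), and assume (A3) for the dither only. For either system and every controller, Algorithm 3.1 achieves (3.7) on $\Omega_B$ up to probability $\delta$, in $O(sa^2mn)$ operations.*

*Proof.* In both cases the sample at time $k$ has $t_i=k+1$. For (5.1), take $(z_t,e_t)=(u_t^0,\nu_t)$, and let $\mathcal G_t$ contain everything up to $\nu_t$.

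For (5.2), use the response $y_{k+1}-u_k$. Take $e_t=\nu_{t-1}$ and $z_t=y_t-\nu_{t-1}$, and let $\mathcal G_t$ contain everything up to $w_t$. Then $z_t$ is a function of $w_t$ and of variables generated before $\nu_{t-1}$. By (A2), $\nu_{t-1}$ is independent of these jointly.

In both cases (B1) holds and $\Omega_B\subset\Omega$, so Theorem 3.5 applies. ∎

### 5.2. NARX systems with constant input gain

Now let both kinds of lags be present, with a known input gain normalized to one:

$$y_{k+1}=u_k+f(\bar x_k)+w_{k+1},\qquad\bar x_k=[y_k,u_{k-1},\dots,y_{k-L+1},u_{k-L}]^T.\tag{5.3}$$

The dither $\nu_{k-j}$ moves $y_{k-j+1}$ and $u_{k-j}$ together. We therefore group the exponents $\beta$ into classes according to the multi-index $\pi\beta$, where $(\pi\beta)(j)=\beta(2j-1)+\beta(2j)$.

**(C1)** $Ew_k=0$. Every $\gamma\in\pi S$ has entries at most $a$ and satisfies

$$\Big|\sum_{\beta\in S:\ \pi\beta=\gamma}\theta_\beta\Big|\ge\mu.$$

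The inequality follows from (A1) if $\pi$ is injective on $S$. For $f=a_1y_k+b_2u_{k-1}$, it excludes a pole–zero cancellation.

**Algorithm 5.1** (Branching over classes).

**Step 0 (Initialization).** Given $s,d,B,\mu,\tau$ and a mesh $\eta$, start a tree of polynomials with root $0$.

**Step 1 (Branching).** At a node $\hat f$, run one scan on $y_{k+1}-u_k-\hat f(\bar x_k)$ with the innovations $\nu_{k-1},\dots,\nu_{k-L}$. Suppose it returns $\gamma\ne0$ with at most $d$ nonzero entries. The children of $\hat f$ are then all polynomials with at most $s$ terms obtained by adding one or more new terms of class $\gamma$, with nonzero coefficients in $\eta\mathbb Z\cap[-B,B]$. Otherwise the node has no children.

**Step 2 (Selection).** Choose a node with the least residual sum of squares. Return the exponents whose coefficients exceed $\mu/2$ in modulus.

**THEOREM 5.2.** *There are absolute constants $C_1$ and $C$ with the following property. Assume (A1)–(A3), (C1) and (3.6), and take $\eta=\tau\Lambda^{-C_1s}$. For every controller, on $\Omega_B$ up to probability $\delta$, Algorithm 5.1 returns $S$. It uses at most $(\Lambda^{Cs}/\tau)^smn$ operations.*

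*Proof.* **Step 1: some node is close to $f$.** Put $v_{k+1}=y_{k+1}-u_k=f(\bar x_k)+w_{k+1}$. By (A2), $\nu_k$ and $w_{k+1}$ are independent of each other and jointly independent of everything before $\nu_k$. We may therefore reveal the signals in the order $\dots,v_k,u_{k-1},v_{k+1},u_k,\dots$. The regression of $v_{k+1}$ on $u_{k-1},v_k,u_{k-2},v_{k-1},\dots$ then satisfies (B1), and $\Omega_B\subset\Omega$.

List $\pi S$ as $\gamma^1\succ\gamma^2\succ\cdots$. Let $g$ be $f$ with its first $r$ classes removed, rewritten in the variables $u$ and $v$. Then $\|g\|_1\le2^{ad}B\le\Lambda$. The expansion of any monomial of class $\gamma$ has leading term $\prod_ju_{k-j}^{\gamma(j)}$. By (C1), if $g\ne0$, its leading term is the input monomial with exponent $\gamma^{r+1}$, with a coefficient of modulus at least $\mu$. The positions of the $v$'s, whose innovations are unknown, may thus be omitted from the scan.

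Suppose the tree contains the sum of the first $r$ classes of $f$, with coefficients rounded towards zero to the grid. Apply Lemma 3.3 with $\varepsilon=0$ and $E=s\eta$. Condition (3.4) holds for large $C_1$, so the scan at this node returns $\gamma^{r+1}$. By induction, the tree contains a polynomial $f^\circ$ with $\|f^\circ-f\|_1\le s\eta$.

**Step 2: the selected node is close to $f$.** Let $\mathcal M$ be the set of nonzero exponents of degree at most $ad$ with at most $2d$ nonzero entries, all at most $a$. It contains all exponents in the tree, and $|\mathcal M|\le(am+1)^{2d}$.

For the analysis only, form $H_\alpha$ from the true innovations of $\bar x_k$ in their original order. Lemma 3.2 with $W=0$, and the Azuma–Hoeffding inequality, give

$$|\langle\bar x^\beta H_\alpha\rangle-\mathbf 1_{\{\beta=\alpha\}}|\le\eta\quad(\beta\preceq\alpha),\qquad|\langle\bar x^\beta w\rangle|\le\eta\tag{5.4}$$

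for $\alpha,\beta\in\mathcal M$. Each of these fails with probability at most $Ke^{-n\eta^2/K}$. If $C$ is large relative to $C_1$, these events and those of Step 1 have total probability at most $\delta$.

Let $\hat f$ be the selected node, and write $\Delta=f-\hat f=\sum c_\beta x^\beta$. It has at most $2s$ terms, and $\|\Delta\|_1\le2sB$. The mean squared residual of $\hat f$ is $\langle w^2\rangle+\langle\Delta^2\rangle+2\langle\Delta w\rangle$. Comparison with $f^\circ$ gives

$$\langle\Delta^2\rangle\le(\Lambda^2s\eta)^2+8sB\eta\le Ks^2\eta.$$

Hence $|\langle\Delta H_\alpha\rangle|\le Ks\sqrt\eta$, and (5.4) yields

$$|c_\alpha|\le2Ks\sqrt\eta+K\sum_{\beta\succ\alpha}|c_\beta|.$$

Working through the exponents of $\Delta$ in decreasing order, we get $\|\Delta\|_1\le(2K)^{2s+1}s\sqrt\eta$. Since $\eta\le\mu^2\Lambda^{-C_1s}$, this is less than $\mu/2$ for large $C_1$. Thresholding therefore returns $S$.

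**Step 3: the cost.** A node is specified by at most $s$ successive choices. Each consists of one of at most $(a+1)^d$ monomials of the current class, one of at most $3B/\eta$ coefficients, and the decision whether a new scan follows. There are thus at most $(s+1)(6(a+1)^dB/\eta)^s$ nodes. Each costs $O(sa^2mn)$ operations. ∎

## 6. Sharpness of the assumptions

We return to runs started at rest. For a fixed $a$, call a method *efficient* if it finds $S$ with probability at least $2/3$ in $Am^c$ operations. The exponent $c$ must not depend on $s$ or $d$. The factor $A$ may depend on $s$, $d$ and the bounds on the coefficients, but not on $m$. The method may use as many runs as its operation count allows.

In the *noisy sparse parity problem*, a set $T\subset\{1,\dots,N\}$ of size $d$ is unknown. Each example consists of a uniform vector $b\in\{\pm1\}^N$ and a label $\ell$. The label equals $\chi=\prod_{j\in T}b_j$, except that its sign is independently reversed with probability $1/10$. The known algorithms for finding $T$ take time $N^{\Omega(d)}$ [16]. It is widely conjectured that none takes time $A(d)N^c$ with $c$ independent of $d$; see the discussion in [7].

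**THEOREM 6.1.** *An efficient method for either of the following classes of open-loop systems would refute this conjecture, in the same model of computation.*

*(a) For any fixed $a\ge1$: systems satisfying (A1), with independent Laplace noise and a dither that is uniform on a certain symmetric set of $2a$ points.*

*(b) For $a=1$: systems satisfying (A1), with a dither that is uniform on $[-1,1]$, and with bounded martingale difference noise whose conditional variance is bounded below.*

*Proof.* Take $L=N+1$ and $u_k^0=0$. We turn each parity example into one run. Every term of the plant will contain the oldest input $u_{k-L+1}$, which is zero for $k<L$. The outputs $y_1,\dots,y_L$ are then pure noise and can be generated without knowing $T$. It remains to generate the inputs and $y_{L+1}$.

(a) Let $Q$ be twice the Chebyshev polynomial of degree $a$, so that $Q(\cos\vartheta)=2\cos a\vartheta$. It takes each of the values $\pm1$ at exactly $a$ points of $(-1,1)$. Let the dither be uniform on these $2a$ points.

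Draw $u_1$ from this law, and draw $u_{j+1}$ uniformly from $Q^{-1}(b_j)$. The inputs are then independent with the correct law. Consider the plant determined by

$$f(x_L)=u_1\prod_{j\in T}Q(u_{j+1})=u_1\chi.$$

It satisfies (A1) with interaction order $d+1$ and with constants depending only on $a$ and $d$.

Put $p_\pm(y)=\frac12e^{-|y\mp u_1|}$. The ratio of these densities lies between $e^{-2}$ and $e^2<9$, so $q_\pm=(9p_\pm-p_\mp)/8$ are densities. Draw $y_{L+1}$ from $q_\ell$. Given the inputs, its density is

$$\tfrac9{10}q_\chi+\tfrac1{10}q_{-\chi}=p_\chi.$$

We have produced an exact run of the plant with Laplace noise. The support of $f$ reveals $T$.

(b) Draw $u_1$ uniformly from $[-1,1]$, and draw $u_{j+1}$ with density $(1+b_jv)/2$ on $[-1,1]$. The inputs are independent and uniform. Given them, the $b_j$ are independent with means $u_{j+1}$.

Let the earlier noises be uniform on $[-1,1]$, and set $y_{L+1}=u_1\ell+w'$, with $w'$ independent and uniform on $[-1,1]$. The conditional mean of $y_{L+1}$ given the preceding signals is

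$$f(x_L)=\tfrac45u_1\prod_{j\in T}u_{j+1}.$$

Thus $y_{L+1}-f(x_L)$ is a bounded martingale difference for the filtration of the signals. Its conditional variance is at least $1/3$. Again the support reveals $T$. ∎

The connection between binary inputs and parity, which is the case $a=1$ of (a), is well known [1]. Theorem 4.1 and Corollary 4.3 locate the boundary for every degree. Subject to the conjecture, $2a+1$ is the least number of levels that guarantees efficient selection wherever the levels are placed. By contrast, $a+1$ levels already make all candidate monomials linearly independent, as in the classical excitation condition for Volterra models [14]. Part (b) shows that the martingale noise model used for consistency in [8, 18] is too broad for efficient selection.

The last result needs no conjecture.

**PROPOSITION 6.2.** *Let $a=1$, $d=2$ and $B=3$. Let the dither be uniform on $[-1,1]$, and let the noise have density $p(v)=\cos^2(\pi v/2)$ on $[-1,1]$. Suppose that $2\le s<L$, and that a method finds $S$ from $n$ runs with probability at least $2/3$, for all plants with at most $s$ terms and $\mu=1/(2s)$, under all controllers that keep the signals bounded by $B$. Then*

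$$n\ge\max\{4^s/9,\ c\log m\},$$

*where $c>0$ is absolute.*

*Proof.* As above, all terms will contain the oldest input, so only $y_{L+1}$ depends on the plant. Take $u_1^0=u_2^0=0$, and $u_k^0=-2\nu_{k-1}$ for $k\ge3$. Then

$$\sum_{j=1}^s2^{1-j}u_{j+1}=2^{1-s}\nu_{s+1}.$$

Consider the two plants

$$f(x_L)=\frac{u_1}{2s}\sum_{j=2}^su_{j+1},\qquad f'(x_L)=f(x_L)+\frac{u_1}{2s}\sum_{j=1}^s2^{1-j}u_{j+1}.$$

Both are admissible and their supports differ, but $|f-f'|\le2^{-s-1}$ on the data. For any shift $h$,

$$\int\big(\sqrt{p(v)}-\sqrt{p(v-h)}\big)^2dv\le h^2\int\big((\sqrt p)'\big)^2dv=\pi^2h^2/4.$$

The squared Hellinger distance between the two laws of $n$ runs is therefore at most $n4^{-s}$. Their total variation distance is at most its square root, and must be at least $1/3$. This gives $n\ge4^s/9$.

For the second bound, take $u_k^0=0$ and $f(x_L)=u_1u_J$, with $J$ uniform on $\{2,\dots,L\}$. Since $|y_{L+1}|\le2$, one run carries at most $\log4+\int p\log p$ nats of information about $J$. Fano's inequality gives $n\ge c\log m$. ∎

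## 7. Conclusion

The terms of a sparse polynomial NARX system can be found under arbitrary feedback without listing the candidates. Ordering the variables in time and correlating with polynomials of their innovations removes the controller from each test. Starting at rest makes the output innovations recoverable. The resulting cost has an exponent in $m$ that depends on neither the degree nor the sparsity, and the number of runs has the optimal order in $m$.

The results are theoretical. Their constants are exponential in $sad$ and have not been optimized, and the threshold $2a+1$ is sharp only under the parity conjecture. Two questions remain open. One is whether a single trajectory suffices for every NARX system, including those with a state-dependent input gain or an autonomous part that the dither does not reach. The other is which individual dither laws with at most $2a$ levels still allow efficient selection.
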